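\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mbf}{\mathbf{f}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\LARGE \bf
A Short Proof of Stability and Convergence \\ of ReLU Policy Gradient for Scalar LQR
}
\author{Claude}
\date{Autonomous unpublished manuscript}

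\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Training a ReLU controller can move neurons from one activation group to the other, but a convergence proof does not have to follow them. Rodriguez-Gil and Uribe showed that, for scalar discounted linear-quadratic regulation, policy gradient on a wide, randomly initialized ReLU controller remains stabilizing and converges geometrically with high probability. We give a short, self-contained proof of their theorem. The output-layer update is exactly a diagonally scaled gradient step on the two effective gains, and the Cauchy--Schwarz inequality bounds the whole effect of the input layer. The cost-difference identity then gives descent without a smoothness estimate for the cost. Only three norms of the initial weights enter the argument. It also yields a larger step-size range, a smaller contraction factor, and width and probability bounds that do not depend on the system or the initialization scale.
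\end{abstract}

\section{INTRODUCTION}

A controller trained by gradient descent has two requirements to meet: its cost should approach the optimum, and each iterate should stabilize the plant. For the linear-quadratic regulator (LQR) with a directly parameterized gain, both are well understood~\cite{fazel}. Rodriguez-Gil and Uribe~\cite{source} established both for scalar discounted LQR with a residual one-hidden-layer ReLU controller, trained in both layers with finite steps from a Gaussian initialization.

Their proof works neuron by neuron. It selects two backbone sets that keep their signs, confines sign changes to two exceptional sets, and bounds the mass that crosses at each step. These estimates are then combined with a bilinear finite-step correction and a Lipschitz bound on the gradient of the cost. A later paper by the same authors~\cite{mirror} treats gradient flow and a mirror iteration, allowing constraints. It rules out sign changes by assuming that each input weight initially exceeds its output weight in magnitude. For the initialization of~\cite{source}, that assumption holds with probability exponentially small in the width.

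In supervised learning, activation changes can be bypassed. Nguyen~\cite{nguyen} proved convergence for ReLU networks under the square loss by obtaining descent from the output layer and controlling the other layers through the Lipschitz property of the ReLU. As in~\cite{du,oymak}, geometric decay of the loss keeps the weights near their initial values. In policy optimization, the cost-difference identity~\cite{kakade} can take the place of smoothness, as in the natural-gradient analysis of~\cite{fazel}; see also the policy-iteration viewpoint of~\cite{bhandari}. \textit{We combine these two ideas} to reprove the theorem of~\cite{source}.

The two gains of the controller have the form $K_i=K_0+\langle\bv,\mbf_i\rangle$. Here $\bv$ is the output layer, and $\mbf_1,\mbf_2$ hold the positive and the negative entries of the input layer. Let $g_i$ be the derivative of the cost in $K_i$. Since $\mbf_1\perp\mbf_2$, a step of size $\eta$ gives
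\[
K_i^+-K_i=
\underbrace{-\eta\|\mbf_i\|^2g_i}_{\text{output layer}}
+\underbrace{\langle\bv^+,\mbf_i^+-\mbf_i\rangle}_{\text{input layer}},
\]
whichever neurons change sign. At initialization scale $\beta$, the coefficient $\eta\|\mbf_i\|^2$ has order $\eta\beta$, while the last term is only $O(\eta\|g\|)$. This leads to two contributions:
\begin{itemize}
\item We show that a diagonally scaled gradient step on the gains preserves the stability margin and contracts the cost gap, even under an arbitrary perturbation of small relative size. The theorem of~\cite{source} then follows by keeping the weights in a ball of radius one.
\item The same argument improves the step-size range and the contraction factor, and makes the width threshold and the probability exponent absolute constants.
\end{itemize}
From~\cite{source} we keep the two-gain description, the arguments for quadratic growth and gradient dominance, and the observation that the negative gradient points into the safe set. All of these are proved below. The splitting by layers and the form of the final induction are those of~\cite{nguyen}. The only results used without proof are the Riccati solution of LQR and Bernstein's inequality.

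Section~\ref{sec_problem} gives the theorem and compares it with the original. Sections~\ref{sec_gains} and~\ref{sec_weights} analyze a single step in the gains and in the weights, and Section~\ref{sec_proof} iterates that step.

\section{PROBLEM FORMULATION AND MAIN RESULT}
\label{sec_problem}

The setting is that of~\cite{source}. Fix $a,b\in\R$, $q,r>0$ and $\gamma\in(0,1)$. The plant and the cost of a trajectory are
\[
x_{t+1}=ax_t+bu_t,\qquad
\sum_{t\ge0}\gamma^t(qx_t^2+ru_t^2),
\]
with $x_0\sim\cD$. The least cost from $x_0=x$ is $P^\star x^2$, and $u_t=K^\star x_t$ attains it~\cite{anderson}. Here $P^\star>0$ and, with $R^\star\triangleq r+\gamma b^2P^\star$,
\begin{equation}\label{eq_riccati}
P^\star=q+\frac{\gamma a^2rP^\star}{R^\star},\qquad
K^\star=-\frac{\gamma abP^\star}{R^\star}.
\end{equation}
Let $K_0$ be a given baseline gain, and put $\cX_1\triangleq[0,\infty)$ and $\cX_2\triangleq(-\infty,0)$. The index $i$ always ranges over $\{1,2\}$.

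\begin{assumption}\label{as_system}
We have $b\ne0$ and
\[
\delta_0\triangleq1-\max\{|a+bK_0|,\,|a+bK^\star|\}>0.
\]
\end{assumption}

\begin{assumption}\label{as_moments}
Both $\sigma_i^2\triangleq\E[x_0^2\ind{x_0\in\cX_i}]$ lie in $(0,\infty)$. Set $\slo^2\triangleq\min_i\sigma_i^2$ and $\sigma_\cD^2\triangleq\sigma_1^2+\sigma_2^2$.
\end{assumption}

A pair $\bK=(K_1,K_2)$ defines the feedback $u=K_ix$ for $x\in\cX_i$. Denote its cost from $x$ by $J_\bK(x)$. With $\bK^\star\triangleq(K^\star,K^\star)$, its expected cost, cost gap and occupancies are
\begin{gather*}
\cJ(\bK)\triangleq\E[J_\bK(x_0)],\qquad
\Delta(\bK)\triangleq\cJ(\bK)-\cJ(\bK^\star),\\
d_i(\bK)\triangleq\sum_{t\ge0}\gamma^t\,\E[x_t^2\ind{x_t\in\cX_i}],
\end{gather*}
where $x_t$ evolves under $\bK$. For $\delta\in(0,\delta_0)$, let $\kappa\triangleq1-\delta/2$ and define the \emph{safe set}
\[
\cK\triangleq\{\bK:|a+bK_i|\le\kappa,\ i=1,2\},
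\]
which contains $\bK^\star$. This set and the following constants are the same as in~\cite{source}:
\begin{gather*}
d_0\triangleq1-\gamma\kappa^2,\qquad
P_{\max}\triangleq\frac{q+r(|a|+\kappa)^2/b^2}{d_0},\\
R_{\max}\triangleq r+\gamma b^2P_{\max},\qquad
\alpha_\bK\triangleq2R^\star\min_i\frac{\sigma_i^4}{d_i(\bK^\star)}.
\end{gather*}

The neural controller has weights $\theta=(\bw,\bv)\in\R^m\times\R^m$ and applies $u=K_0x+\sum_{j=1}^mv_j\max\{w_jx,0\}$. Define, entrywise, $\mbf_1(\bw)\triangleq\max\{\bw,0\}$ and $\mbf_2(\bw)\triangleq\min\{\bw,0\}$. The controller is then the two-gain feedback $\bK_\theta$ given by
\begin{equation}\label{eq_gains}
K_{i,\theta}=K_0+\langle\bv,\mbf_i(\bw)\rangle .
\end{equation}
Policy gradient iterates $\theta^+=\theta-\eta\nabla_\theta\cJ(\bK_\theta)$, with the derivative of the ReLU at zero taken to be zero. In terms of $g=\nabla\cJ(\bK_\theta)\in\R^2$, this reads
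\begin{equation}\label{eq_update}
\begin{aligned}
\bv^+&=\bv-\eta\bigl(g_1\mbf_1(\bw)+g_2\mbf_2(\bw)\bigr),\\
w_j^+&=w_j-\eta v_j\bigl(g_1\ind{w_j>0}+g_2\ind{w_j<0}\bigr).
\end{aligned}
\end{equation}
We write $\theta_k$ for the iterates and $\Delta_k\triangleq\Delta(\bK_{\theta_k})$. Norms without a subscript are Euclidean.

\begin{theorem}\label{thm_main}
There are absolute constants $m_0\ge2$ and $C_0>0$ with the following property. Under Assumptions~\ref{as_system}--\ref{as_moments}, let $\delta\in(0,\delta_0)$, and let $\beta_0$ be the constant in~\eqref{eq_beta0}, which depends only on $\delta$ and the problem data. Take any $\beta\ge\beta_0$, $m\ge m_0$ and
\begin{equation}\label{eq_step}
0<\eta\le\frac{d_0}{2\sigma_\cD^2R_{\max}\,\beta}.
\end{equation}
Draw independent weights $w_{j,0}\sim\cN(0,\beta/m)$ and $v_{j,0}\sim\cN(0,\beta^{-2}/m)$. With probability at least $1-e^{-C_0m}$, for all $k\ge0$:

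(i) (Stability) $\bK_{\theta_k}\in\cK$;

(ii) (Geometric convergence)
\[
\Delta_k\le\varrho^k\Delta_0,\qquad
\|\bK_{\theta_k}-\bK^\star\|^2\le\frac{\varrho^k\Delta_0}{R^\star\slo^2},
\]
where $\varrho\triangleq1-\eta\beta\alpha_\bK/8\in(0,1)$.
\end{theorem}

\begin{remark}\label{rem_compare}
Theorem~\ref{thm_main} contains \cite[Thm.~1]{source}. That statement has auxiliary parameters $0<s<S$, $V>0$ and $\varepsilon\in(0,1)$, and lets $m_0$ and $C_0$ depend on $\beta$. It differs from ours in two other places.

First, its step sizes are $\eta\le\eta_0(\beta)$, where $\eta_0(\beta)$ is a minimum of four terms \cite[Def.~1]{source}. One of them is $d_0/(3\sigma_\cD^2R_{\max}G_*)$, where $G_*=e^{2B}(1+\varepsilon)(\beta+\beta^{-2})$ and $B>0$. As $G_*>\beta$, all of these step sizes satisfy~\eqref{eq_step}.

Second, its contraction factor is $1-\eta\lambda_*\alpha_\bK$, where
\[
\lambda_*=(1-\varepsilon)\bigl(\Phi(S)-\Phi(s)\bigr)\bigl(2\Phi(V\beta)-1\bigr)s^2\beta/4
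\]
and $\Phi$ is the standard normal distribution function. Chebyshev's inequality and symmetry give $s^2(1-\Phi(s))\le1/2$. Hence $0<\lambda_*\le\beta/8$, and $\varrho\le1-\eta\lambda_*\alpha_\bK<1$ for every choice of $s,S,V,\varepsilon$.
\end{remark}

\section{CONTROLLER-LEVEL DESCENT}
\label{sec_gains}

This section does not involve the network. Fix $\bK\in\cK$ and write $\Delta=\Delta(\bK)$. The closed loop is positively homogeneous, so $J_\bK(x)=P_ix^2$ on $\cX_i$ for some numbers $P_1,P_2$. The bounds $|x_t|\le\kappa^t|x_0|$ and $|K_i|\le(|a|+\kappa)/|b|$, together with optimality of $P^\star$, give
\begin{equation}\label{eq_bounds}
\begin{gathered}
P^\star\le P_i\le P_{\max},\qquad
\Delta\le\overline\Delta\triangleq\sigma_\cD^2P_{\max},\\
d_i(\bK)\ge\sigma_i^2,\qquad
d_1(\bK)+d_2(\bK)\le\sigma_\cD^2/d_0 .
\end{gathered}
\end{equation}
Starting at $x\in\cX_i$, using the gain $z$ once and $\bK$ afterward costs $\phi_i(z)x^2$, where
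\[
\phi_i(z)\triangleq q+rz^2+\gamma J_\bK\bigl((-1)^{i+1}(a+bz)\bigr).
\]
In particular, $\phi_i(K_i)=P_i$. The function $\phi_i$ is continuously differentiable and consists of two quadratic pieces, with leading coefficients $r+\gamma b^2P_1$ and $r+\gamma b^2P_2$. So, with $p_i\triangleq\phi_i'(K_i)$, for all $h\in\R$,
\begin{equation}\label{eq_sandwich}
R^\star h^2\le\phi_i(K_i+h)-P_i-p_ih\le R_{\max}h^2 .
\end{equation}

\begin{lemma}\label{lem_identity}
If $\max_i|a+bK_i'|<1$, then
\begin{equation}\label{eq_identity}
\cJ(\bK')-\cJ(\bK)=\sum_id_i(\bK')\bigl(\phi_i(K_i')-P_i\bigr).
\end{equation}
The gradient $g\triangleq\nabla\cJ(\bK)$ exists, and $g_i=d_i(\bK)p_i$.
\end{lemma}

\begin{proof}
Along a trajectory of $\bK'$, whenever $x_t\in\cX_i$,
\[
qx_t^2+ru_t^2+\gamma J_\bK(x_{t+1})-J_\bK(x_t)=\bigl(\phi_i(K_i')-P_i\bigr)x_t^2 .
\]
Multiply by $\gamma^t$, sum over $t$ and take expectations. The terms in $J_\bK$ telescope, and $\gamma^tJ_\bK(x_t)\to0$ because $|x_t|\le|x_0|$. This proves~\eqref{eq_identity}.

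Each $x_t^2\ind{x_t\in\cX_i}$ is continuous in $\bK'$ and at most $x_0^2$, so $d_i$ is continuous at $\bK$ by dominated convergence. By~\eqref{eq_sandwich}, the right side of~\eqref{eq_identity} is therefore $\sum_id_i(\bK)p_i(K_i'-K_i)+o(\|\bK'-\bK\|)$.
\end{proof}

\begin{lemma}\label{lem_geometry}
Let $L\triangleq2\sigma_\cD^2\sqrt{R_{\max}}/(d_0\slo)$. Then:

(i) (Quadratic growth) $\Delta\ge R^\star\slo^2\|\bK-\bK^\star\|^2$;

(ii) (Gradient dominance) $\sum_i\sigma_i^4p_i^2\ge2\alpha_\bK\Delta$;

(iii) (Gradient bound) $\|g\|_\infty\le L\sqrt\Delta$.
\end{lemma}

\begin{proof}
(i) By~\eqref{eq_riccati}, the functions $\phi_i$ belonging to $\bK^\star$ both equal $\phi^\star(z)\triangleq P^\star+R^\star(z-K^\star)^2$. Thus~\eqref{eq_identity}, with $(\bK^\star,\bK)$ in place of $(\bK,\bK')$, gives $\Delta=R^\star\sum_id_i(\bK)(K_i-K^\star)^2$. Now use $d_i(\bK)\ge\slo^2$.

(ii) The lower bound in~\eqref{eq_sandwich} gives $\phi_i\ge P_i-p_i^2/(4R^\star)$ everywhere. Taking $\bK'=\bK^\star$ in~\eqref{eq_identity},
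\[
\Delta\le\sum_i\frac{d_i(\bK^\star)}{4R^\star}\,p_i^2
\le\frac1{2\alpha_\bK}\sum_i\sigma_i^4p_i^2 .
\]

(iii) Since $J_\bK\ge J_{\bK^\star}$, we have $\phi_i\ge\phi^\star\ge P^\star$. The upper bound in~\eqref{eq_sandwich} at $h=-p_i/(2R_{\max})$ then gives $p_i^2\le4R_{\max}(P_i-P^\star)$. Also $P_i-P^\star\le\Delta/\slo^2$, because $\Delta=\sum_i\sigma_i^2(P_i-P^\star)$. Finally, $|g_i|\le\sigma_\cD^2|p_i|/d_0$.
\end{proof}

The next result is the core of the proof. It allows a different step size in each coordinate and an error of any origin, up to the tolerance
\[
c\triangleq\min\Bigl\{\frac{\slo^2R^\star\delta}{|b|\sqrt{\overline\Delta}},\
\frac{\slo\sqrt{\alpha_\bK d_0}}{\sigma_\cD}\Bigr\}.
\]

\begin{proposition}\label{prop_gain_step}
Let $\bK\in\cK$ and $K_i^+=K_i-\tau_ig_i+e_i$, where, for some $\tau>0$,
\[
\tau\le\tau_i\le\frac{d_0}{2\sigma_\cD^2R_{\max}},\qquad
|e_i|\le c\,\tau\sqrt{\Delta}.
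\]
Then $\bK^+\in\cK$ and $\Delta(\bK^+)\le(1-\tau\alpha_\bK/2)\Delta$.
\end{proposition}

\begin{proof}
Put $t_i\triangleq\tau_id_i(\bK)$. By Lemma~\ref{lem_identity} and~\eqref{eq_bounds},
\[
h_i\triangleq K_i^+-K_i=-t_ip_i+e_i,\quad\
\tau\sigma_i^2\le t_i\le\frac1{2R_{\max}} .
\]

\emph{Stability.} Let $a_i\triangleq a+bK_i$ and $a^\star\triangleq a+bK^\star$. Then $|a^\star|\le\kappa-\delta/2$, and $ra=R^\star a^\star$ by~\eqref{eq_riccati}. Differentiating $\phi_i$ gives $p_i=2rK_i+2\gamma bP_na_i$ for some $n\in\{1,2\}$. Hence $bp_i=2(R_ia_i-R^\star a^\star)$, where $R_i\triangleq r+\gamma b^2P_n\in[R^\star,R_{\max}]$, and so
\[
a+bK_i^+=(1-2t_iR_i)a_i+2t_iR^\star a^\star+be_i .
\]
Here $0\le1-2t_iR_i\le1-2t_iR^\star$. The first term in the definition of $c$ gives $|be_i|\le\tau\slo^2R^\star\delta\le t_iR^\star\delta$. Therefore
\[
|a+bK_i^+|\le(1-2t_iR^\star)\kappa+2t_iR^\star(\kappa-\tfrac\delta2)+t_iR^\star\delta=\kappa .
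\]

\emph{Descent.} By~\eqref{eq_sandwich} and $R_{\max}\le1/(2t_i)$,
\[
\phi_i(K_i^+)-P_i\le p_ih_i+\frac{h_i^2}{2t_i}
=-\frac{t_ip_i^2}{2}+\frac{e_i^2}{2t_i}.
\]
Insert this in~\eqref{eq_identity}. Since $\bK^+\in\cK$, the bounds~\eqref{eq_bounds} apply to $d_i(\bK^+)$, and
\begin{align*}
\Delta(\bK^+)-\Delta
&\le-\frac\tau2\sum_i\sigma_i^4p_i^2
+\frac{\sigma_\cD^2}{d_0}\cdot\frac{c^2\tau\Delta}{2\slo^2}\\
&\le-\tau\alpha_\bK\Delta+\tfrac12\tau\alpha_\bK\Delta ,
\end{align*}
by Lemma~\ref{lem_geometry}(ii) and the second term in the definition of $c$.
\end{proof}

\section{WEIGHT-SPACE STEP AND INDUCED GAIN UPDATE}
\label{sec_weights}

A step in the weights has the form treated in Proposition~\ref{prop_gain_step}. The maps $\mbf_i$ are $1$-Lipschitz on all of $\R^m$, so neurons that reach or cross zero need no separate treatment.

\begin{proposition}\label{prop_weight_step}
For any $\theta$ and $g$, the update~\eqref{eq_update} satisfies $\|\theta^+-\theta\|\le\eta\|g\|_\infty\|\theta\|$ and
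\begin{gather*}
K_{i,\theta^+}=K_{i,\theta}-\eta\|\mbf_i(\bw)\|^2g_i+e_i,\\
|e_i|\le\eta\|g\|_\infty\|\bv\|\,\|\bv^+\| .
\end{gather*}
\end{proposition}

\begin{proof}
Reading~\eqref{eq_update} entrywise gives $\|\bv^+-\bv\|\le\eta\|g\|_\infty\|\bw\|$ and $\|\bw^+-\bw\|\le\eta\|g\|_\infty\|\bv\|$, which prove the first claim. By~\eqref{eq_gains},
\[
K_{i,\theta^+}-K_{i,\theta}
=\langle\bv^+{-}\bv,\mbf_i(\bw)\rangle
+\langle\bv^+,\mbf_i(\bw^+){-}\mbf_i(\bw)\rangle .
\]
The first inner product equals $-\eta\|\mbf_i(\bw)\|^2g_i$, because $\mbf_1(\bw)$ and $\mbf_2(\bw)$ have disjoint supports. The second, which we call $e_i$, is at most $\|\bv^+\|\,\|\bw^+-\bw\|$ in absolute value.
\end{proof}

\section{INITIALIZATION AND PROOF OF THEOREM~\ref{thm_main}}
\label{sec_proof}

Randomness is used only to control three norms.

\begin{lemma}\label{lem_init}
There are absolute constants $m_0\ge2$ and $C_0>0$ such that, for all $\beta>0$ and $m\ge m_0$, the initial weights satisfy
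\begin{equation}\label{eq_event}
0.6\sqrt\beta\le\|\mbf_i(\bw_0)\|\le0.8\sqrt\beta,\qquad
\|\bv_0\|\le2/\beta
\end{equation}
for both $i$, with probability at least $1-e^{-C_0m}$.
\end{lemma}

\begin{proof}
Let $Z$ be standard normal. Each $\|\mbf_i(\bw_0)\|^2/\beta$ is an average of $m$ independent copies of $\max\{Z,0\}^2$, which has mean $1/2$. Likewise, $\beta^2\|\bv_0\|^2$ is an average of $m$ independent copies of $Z^2$, which has mean $1$. Both laws are sub-exponential.

By Bernstein's inequality \cite[Sec.~2.8]{vershynin}, an average of $m$ i.i.d.\ sub-exponential variables is within $0.1$ of its mean except with probability at most $2e^{-Cm}$, where $C>0$ depends only on their law. With the smaller of the two constants, \eqref{eq_event} fails with probability at most $6e^{-Cm}$. Take $C_0=C/2$ and $m_0=\max\{2,\lceil(\ln6)/C_0\rceil\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}

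\begin{proof}
Set
\begin{equation}\label{eq_beta0}
\beta_0\triangleq\max\Bigl\{100,\ \frac{16b^2}{\delta^2},\
\Bigl(\frac{32L}{\alpha_\bK}\Bigr)^2\overline\Delta,\ \frac{16L}{c}\Bigr\}.
\end{equation}
The four terms are used below in this order. By~\eqref{eq_bounds} at $\bK^\star$, we have $\alpha_\bK\le2R_{\max}\sigma_\cD^2$. So~\eqref{eq_step} gives $\eta\beta\alpha_\bK\le d_0<1$, and $\varrho\in(0,1)$.

Assume~\eqref{eq_event}. Since $1\le0.1\sqrt\beta$ and $\mbf_i$ is $1$-Lipschitz, every $\theta$ with $\|\theta-\theta_0\|\le1$ satisfies
\begin{equation}\label{eq_ball}
\beta/4\le\|\mbf_i(\bw)\|^2\le\beta,\quad
\|\bv\|\le2,\quad\|\theta\|\le2\sqrt\beta,
\end{equation}
the last because $\|\theta\|^2\le2\beta+4$. We show by induction that
\begin{equation}\label{eq_induction}
\|\theta_k-\theta_0\|\le1,\qquad
\bK_{\theta_k}\in\cK,\qquad
\Delta_k\le\varrho^k\Delta_0 .
\end{equation}

\emph{Base case.} By~\eqref{eq_gains}, \eqref{eq_event} and Cauchy--Schwarz, $|K_{i,\theta_0}-K_0|\le2/\sqrt\beta$. Hence $|a+bK_{i,\theta_0}|\le1-\delta+2|b|/\sqrt\beta\le\kappa$.

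\emph{Step 1: the weights stay in the ball.} Suppose~\eqref{eq_induction} holds at times $0,\dots,k$. Proposition~\ref{prop_weight_step}, Lemma~\ref{lem_geometry}(iii) and~\eqref{eq_ball} give
\begin{equation}\label{eq_length}
\begin{aligned}
\sum_{l=0}^k\|\theta_{l+1}-\theta_l\|
&\le2\eta L\sqrt{\beta\overline\Delta}\,\sum_{l\ge0}\varrho^{l/2}\\
&\le\frac{32L}{\alpha_\bK}\sqrt{\overline\Delta/\beta}\le1,
\end{aligned}
\end{equation}
where we used $1-\sqrt\varrho\ge(1-\varrho)/2=\eta\beta\alpha_\bK/16$. Thus $\|\theta_{k+1}-\theta_0\|\le1$.

\emph{Step 2: stability and descent.} Now~\eqref{eq_ball} holds at both $\theta_k$ and $\theta_{k+1}$. Put $\tau\triangleq\eta\beta/4$. By Proposition~\ref{prop_weight_step} and Lemma~\ref{lem_geometry}(iii), $K_{i,\theta_{k+1}}=K_{i,\theta_k}-\tau_ig_i+e_i$, with $g=\nabla\cJ(\bK_{\theta_k})$ and
\begin{gather*}
\tau\le\tau_i=\eta\|\mbf_i(\bw_k)\|^2\le\eta\beta,\\
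|e_i|\le4\eta L\sqrt{\Delta_k}\le c\,\tau\sqrt{\Delta_k}.
\end{gather*}
In view of~\eqref{eq_step}, Proposition~\ref{prop_gain_step} applies. It gives $\bK_{\theta_{k+1}}\in\cK$ and $\Delta_{k+1}\le\varrho\Delta_k$, which completes the induction.

Lemma~\ref{lem_geometry}(i) turns the bound on $\Delta_k$ into the bound on the gains, and Lemma~\ref{lem_init} supplies the probability.
\end{proof}

\begin{remark}
The conclusions hold for every $\theta_0$ satisfying~\eqref{eq_event}, Gaussian or not, and this one event serves all step sizes in~\eqref{eq_step}. By~\eqref{eq_length}, the weights converge, and their limit realizes $\bK^\star$ because~\eqref{eq_gains} is continuous. We have not tried to optimize $\beta_0$.
\end{remark}

\section{CONCLUSIONS}

We proved the stability and convergence theorem of~\cite{source} from a perturbed gradient step on the gains, a splitting of the weight update by layers, and a geometric series. The proof needs no backbone or exceptional neurons, crossing mass, bilinear correction, or Lipschitz constant for the gradient of the cost. A single step-size condition replaces the original four. The finer decomposition in~\cite{source} still describes how individual neurons shape the preconditioner, but stability and geometric convergence do not depend on that description.

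\end{document}
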